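# Gap-Dependent Regret Is Linear in the Path Length in MDPs with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

For episodic tabular Markov decision processes with unknown transitions, Li, Tsuchiya, and Yamanishi (2026b) proved a $\sqrt{V_1}$ path-length bound with an additional transition-variance term, and a separate gap-dependent $\mathrm{polylog}(T)$ bound. We determine how far gaps can replace the transition term. Suppose that every loss function has action gaps at least $\Delta$, while the optimal policy may change between episodes. Under bandit feedback, we prove a lower bound of $\tilde\Omega(SAV_1+S^2A/\Delta)$ on the regret against a fixed policy, and give an algorithm that matches both terms. The square root on $V_1$ is lost even when a single bit of the kernel is unknown. Full information restores the square root, but $S^2A/\Delta$ remains necessary, a factor of $S$ more than for time-invariant losses. The same two obstructions arise if the transition variance is measured with optimal value functions.

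## 1 Introduction

We consider online learning in an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$, and a fixed transition kernel. The losses vary over $T$ episodes, and the learner competes with the best fixed policy. If the kernel is known, the regret can be as small as $\tilde O(\sqrt{SAV_1}+HSA)$, where $V_1$ is the path length of the losses (Li et al., 2026a).

Li et al. (2026b) extended such guarantees to unknown kernels. Up to horizon factors, logarithms, and additive terms, their bandit algorithm has regret
$$\sqrt{S^2AV_1}+\sqrt{S^2A\,Q_{\rm trans}},$$
where $Q_{\rm trans}$ sums the next-state variances of the learner's own value functions. The second term can be of order $\sqrt T$ even if the losses change only once. For i.i.d. losses with gap $\Delta$ and corruption $\mathcal C$, they also obtain $S^2A/\Delta+\sqrt{S^2A\mathcal C/\Delta}$. A single lasting change, however, can make $\mathcal C$ linear in $T$.

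Their evidence that a transition term is needed is an instance with nearly tied actions. This leaves two natural improvements open. One is to replace the term by $\mathrm{polylog}(T)/\Delta$ when no episode has a near tie. The other is to measure the variance with optimal values, as is customary for stochastic MDPs. Both are possible for time-invariant losses, with coefficient $SA$ (Simchowitz and Jamieson, 2019; Zhou et al., 2023). The extra $\sqrt S$ has also been removed from the worst-case rate for losses fixed in advance (Li and Tsuchiya, 2026). We therefore ask:

> *Can a $\sqrt{V_1}$ bound be combined with the gap- or variance-dependent transition cost of a stochastic MDP?*

**Table 1.** Regret against a fixed policy. We omit factors of $H$, logarithms, and additive polynomials in $S,A$. "Separated" means that every episode has gap $\Delta$. The new lower bounds are for path-length budgets of at least $S(S+A)$ and polynomially large $T$.

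| Reference | Kernel | Feedback | Losses | Upper bound | New lower bound |
|---|---|---|---|---|---|
| Li et al. (2026a) | known | bandit | arbitrary | $\sqrt{SAV_1}$ | |
| Li et al. (2026b) | unknown | bandit | arbitrary | $\sqrt{S^2A(V_1+Q_{\rm trans})}$ | |
| Simchowitz and Jamieson (2019) | unknown | bandit | i.i.d. | $SA/\Delta$ | |
| **This work** | unknown | full | separated | $S^2A/\Delta+\sqrt{S^2AV_1/\Delta}$ | $S^2A/\Delta+\sqrt{V_1/\Delta}$ |
| **This work** | unknown | bandit | separated | $S^2A/\Delta+SAV_1$ | $S^2A/\Delta+SAV_1$ |

**Contributions of this paper.** The answer is negative in the model of Li et al. (2026b), for two separate reasons.

1. Under bandit feedback, the regret can be $\Omega(SAV_1)$ although every episode has a large gap and all optimal values have zero transition variance (Theorem 4.1).
2. Even under full information, a path length independent of $\Delta$ and $T$ forces regret $\tilde\Omega(S^2A/\Delta)$. The variance of the optimal values likewise needs the coefficient $S^2A$ (Theorem 4.2).

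We match both terms under bandit feedback, the path-length term up to a constant (Theorem 4.4). Under full information, we show that the path length can take the place of the corruption budget in the bound of Li et al. (Theorem 4.5). To our knowledge, these are the first lower bounds for static regret in this model that are linear in $V_1$ or that require the coefficient $S^2A$. Appendix A discusses the closest earlier work.

## 2 Preliminaries

**Episodic tabular MDPs.** The states are split into layers $\mathcal S_0=\{s_0\},\ldots,\mathcal S_{H-1}$ of total size $S$, followed by a terminal layer $\mathcal S_H=\{s_H\}$. The unknown kernel $P$ moves from each layer to the next. We assume $T\ge\max\{2,S,A\}$.

In episode $t$, the environment chooses $\ell_t\in[0,1]^{S\times A}$. As in Li et al. (2026b), it may use past trajectories but not the learner's internal randomness. The learner plays a policy $\pi_t$ and sees its trajectory. It then sees all of $\ell_t$ (*full information*) or only the visited entries (*bandit feedback*).

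Write $q^\pi$ for the occupancy measure and $V^\pi(s;\ell)$ for the value function, so that $V^\pi(s_0;\ell)=\langle q^\pi,\ell\rangle$. The regret is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle q^{\pi_t}-q^\pi,\ell_t\rangle,\qquad \mathrm{Reg}_T=\max_\pi\mathrm{Reg}_T(\pi).$$
The maximum is attained by a deterministic policy. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1 Regime of environments

Let $V_t^\star$ and $Q_t^\star$ be the optimal value functions of $(P,\ell_t)$. For $\Delta\in(0,1]$, call $\ell_t$ **$\Delta$-separated** if, at every state $s$, all actions but one satisfy $Q_t^\star(s,a)\ge V_t^\star(s)+\Delta$. This is the gap assumption of Li et al. (2026b), imposed on each episode. Let $\mathcal E(\Delta,V)$ be the class of environments in which, on every history, all losses are $\Delta$-separated and $\sum_t\|\ell_{t+1}-\ell_t\|_1\le V$.

A gap in the average loss alone would not help. One can run a time-invariant hard instance for $T/2$ episodes and then charge one unit for each deviation from its optimal policy. The average loss then has gaps at least $1/2$, yet the regret is $\Omega(\sqrt T)$.

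### 2.2 Complexity measures

Define
$$V_1=\mathbb E\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1,\qquad 
Q_{\rm trans}^\star=\mathbb E\sum_{t,s,a}q^{\pi_t}(s,a)\,\mathrm{Var}_{s'\sim P(\cdot\mid s,a)}[V_t^\star(s')].$$
Replacing $V_t^\star$ by $V^{\pi_t}(\cdot\,;\ell_t)$ gives the expected transition complexity $Q_{\rm trans}$ of Li et al. (2026b). We also use their full-information gap term
$$U=H^2S^2A\log^2(T)/\Delta .$$

## 3 Construction and algorithms

### 3.1 The hard MDP

Let $A\ge3$ and $S\ge256$, and set
$$H=\lfloor\log_2S\rfloor+2,\qquad d=H-4,\qquad K=2^dA,\qquad N=2^{d-1}.\tag{1}$$
The construction has parameters $\gamma\in[2H\Delta,1/64]$ and $k\in\mathbb N$, and a hidden bit $\omega\in\{1,2\}$. Put $\kappa=1/(400k)$.

Layer 1 contains two states $y_0,y_1$. Two branches begin in layer 2. One is an idle chain. The other is a binary tree of depth $d$ followed by $2N$ *outcome states*. This uses at most $S$ states, and we pad with unreachable idle states.

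| State | Action | Next state | Loss |
|---|---|---|---|
| $s_0$ | $\omega$ | $y_1$ with probability $\frac12-\kappa$, else $y_0$ | $\Delta$ |
| $s_0$ | $3-\omega$ | $y_1$ with probability $\frac12+\kappa$, else $y_0$ | $\Delta$ |
| $s_0$ | 3 | $y_1$ | 0 |
| $y_i$ | 1 (stop) | idle chain | $\frac12-2\gamma+\frac{i\gamma}2$ |
| $y_i$ | 2 (enter) | root of the tree | 0 |
| idle state | 1 | along the chain | 0 |
| inner node | 1 or 2 | left or right child | 0 or $2\Delta$ |
| leaf | any $a$ | an outcome state | $2\Delta\mathbf 1[a\ne1]$ plus a fee in $[0,\frac12]$ |
| outcome state | 1 | $s_H$ | in $[0,\frac34]$ |

Unlisted actions have loss 1. They lead to $y_1$ from $s_0$, and to the idle chain or $s_H$ from other states. We call actions 1 and 2 at $s_0$ *coins*, and the $K$ leaf-action pairs *arms*.

A **lottery** is a randomized rule that fills in the remaining entries. It draws the transition rows of the arms once. Initially and after each pull of an arm, it either *fails* or sets the fees and outcome losses that apply until the next pull. Let $\mu_i$ be the fee of arm $i$ plus the expected loss of action 1 at its outcome. Unless the lottery fails, there must be a *winner* $I$ with
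$$\tfrac12-8\gamma\le\mu_I\le\tfrac12-4\gamma,\qquad |\mu_i-\tfrac12|\le\Delta/2\quad(i\ne I).\tag{2}$$

A *hit* is a pull of the current winner. A lottery is **$k$-elusive** if, against every strategy for making $k$ pulls, it fails with probability at most $1/8$ and concedes at most $k/64$ hits in expectation. A strategy sees the outcomes and losses of its own pulls. Under full information, it also sees all current losses before each pull.

The environment *closes* when the lottery fails, after the $k$th pull, or after episode $T_0=400k^2$, whichever comes first. From then on, $\ell_t(s,a)=\mathbf 1[a\ne\pi^\omega(s)]$. Here $\pi^\omega$ plays $\omega$ at $s_0$ and action 1 elsewhere.

### 3.2 Optimistic planning

Both algorithms plan with a loss table $m_t\in[0,1]^{S\times A}$. Let $n_t(s,a)$ be the number of visits before episode $t$, raised to 1 if it is zero. Let $\hat P_t$ be the empirical kernel, with arbitrary rows at unvisited pairs. With $\iota=10\log T$ and $\tilde V_t(s_H)=0$, define for $s\in\mathcal S_h$
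$$b_t(s,a)=H\sqrt{\frac{|\mathcal S_{h+1}|\iota}{n_t(s,a)}},\qquad \tilde Q_t=m_t+[\hat P_t\tilde V_t-b_t]_+,\qquad \tilde V_t(s)=\min_a\tilde Q_t(s,a).\tag{3}$$
The estimated gaps are $D_t(s,a)=\tilde Q_t(s,a)-\tilde V_t(s)\in[0,H]$.

### 3.3 Bandit feedback

Algorithm 1 mixes the planner with log-barrier follow-the-regularized-leader (FTRL). Its main step is to lower the remembered losses whenever the planner meets a near tie.

FTRL needs only a coarse model, which we build as in Li and Tsuchiya (2026). An edge $(s,a,s')$ becomes *active* once it has been traversed $n_0=\lceil C_0H^2\iota\rceil$ times, where $C_0$ is a large constant. Its empirical probability is then frozen as $\bar P(s'\mid s,a)$. Inactive edges have $\bar P=0$. Let $\Omega$ be the polytope of nonnegative solutions to
$$\sum_aq(s,a)=\mathbf 1[s=s_0]+\sum_{s',a'}q(s',a')\bar P(s\mid s',a'),$$
restricted to states reachable through active edges. Each policy $\pi$ induces a point $\bar q^\pi\in\Omega$. We abbreviate state-action pairs by $z$.

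**Algorithm 1.** Set $\delta=\Delta/8$, $\eta=1/(16H)$, and $m_1=0$. In episode $t$:

1. Let $p_t(\cdot\mid s)$ be uniform on $\{a:D_t(s,a)\le\delta\}$. Call $s$ *contested* if this set has at least two elements.
2. Let $\bar q_t$ minimize $\eta\langle q,\sum_{t'}\hat f_{t'}\rangle-\sum_z\log q(z)$ over $\Omega$, where $t'$ ranges over earlier episodes with the current active edges. Let $\nu_t(a\mid s)\propto\bar q_t(s,a)$, and choose $\nu_t$ arbitrarily at the other states.
3. Play $p_t$ or $\nu_t$ with equal probability.
4. If $\nu_t$ was played, then for each visited $z$ reached through active edges only, set
$$f_t(z)=\tfrac34D_t(z)-2[m_t(z)-\ell_t(z)]_+-2H\,\mathbf 1[\text{the next edge is inactive}].$$
In all other cases set $f_t(z)=0$. Put $\hat f_t(z)=f_t(z)/\bar q_t(z)$.
5. Let $c_t$ be the number of contested states visited if $p_t$ was played, and $c_t=0$ otherwise. Set
$$m_{t+1}(z)=\begin{cases}\ell_t(z)&\text{if $z$ was visited},\\ [m_t(z)-\delta c_t/(2SA)]_+&\text{otherwise.}\end{cases}$$

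### 3.4 Full-information feedback

**Algorithm 2.** Given $\Delta$ and a bound $V\ge V_1$, set $\lambda=\min\{1,\sqrt{U/V}\}$. In each episode, independently with probability $\lambda$, play the greedy policy $g_t$ of (3) for $m_t=\ell_{t-1}$, where $\ell_0=0$. Otherwise, advance the full-information algorithm of Li et al. (2026b) by one episode. That algorithm sees only its own episodes.

## 4 Main results

**Lower bounds.** In the next two theorems, $A\ge3$, $S\ge256$, $H$ is given by (1), and $0<\Delta\le1/(128H)$. The learner may know all of these parameters, as well as $T$ and the path-length budget.

**Theorem 4.1.** *Let $V\ge2SA$ and $T\ge(SAV)^2$. For every bandit algorithm, some environment in $\mathcal E(\Delta,V)$ has $Q_{\rm trans}^\star=0$ and*
$$\mathrm{Reg}_T\gtrsim SAV.$$
*The kernel is one of two candidates that are known to the learner.*

Revealing which candidate is correct would reduce the regret to $O(\sqrt{SAV\log T}+HSA\log T)$, by Li et al. (2026a). Taking $T\asymp(SAV)^2$ also shows that any guarantee $O((1+V_1)^\alpha T^\beta)$ with $\alpha,\beta\ge0$ needs $\alpha+2\beta\ge1$, however its constant depends on $S,A,H,\Delta$. In particular, the bandit theorem of Li et al. (2026b) cannot hold for any algorithm once $Q_{\rm trans}$ is replaced by $Q_{\rm trans}^\star$.

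**Theorem 4.2.** *Let $S\ge C\log^3(SA)$ for a large constant $C$, and let $T\ge(S^2A/\Delta^2)^2$. Put $Q=S^2A/(H\Delta)^2$. For every full-information algorithm, some environment in $\mathcal E(\Delta,S(S+A))$ has $Q_{\rm trans}^\star\le Q$ and*
$$\mathrm{Reg}_T\gtrsim\frac{S^2A}{H\Delta}=\sqrt{S^2AQ}.$$

The path-length budget here does not grow as $\Delta$ shrinks. Hence no additive polynomial in $S,A,V_1,\log T$ can reduce the exponent of $S$ in either form of the bound.

**Proposition 4.3.** *Let $A\ge2$, $\Delta\le1/2$, $V\ge\max\{6A,1/\Delta\}$, and $T\ge V/\Delta$. For every full-information algorithm, some three-state environment in $\mathcal E(\Delta,V)$ has $\mathrm{Reg}_T\gtrsim\sqrt{V/\Delta}$.*

**Regret upper bounds.** The following results hold for every layered MDP.

**Theorem 4.4.** *If every $\ell_t$ is $\Delta$-separated, then under bandit feedback Algorithm 1 satisfies*
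$$\mathrm{Reg}_T\lesssim SAV_1+U+(HS^3A^2+H^4S^2A)\log T.$$

Since $H=O(\log S)$ in Theorems 4.1 and 4.2, the first term is optimal up to a constant and the second up to logarithms. The algorithm does not need to know $V_1$. The proof also allows episodes that are not separated, at an extra cost of $O(H\Delta)$ each.

**Theorem 4.5.** *If every $\ell_t$ is $\Delta$-separated and $V_1\le V$, then under full information Algorithm 2 satisfies*
$$\mathrm{Reg}_T\lesssim U+\sqrt{UV}+(H^4+HS^2)A\log^2T.$$

Linear dependence on the path length therefore requires both bandit feedback and an unknown kernel.

## 5 Proof overview

In the hard MDP, every episode has a clear optimal policy, which goes to the winner. The learner cannot find the winner, and each miss costs about $\gamma$ more than stopping. If it leaves the tree alone, it must choose between two nearly tied coins for $T_0$ episodes, which costs about $\gamma\sqrt{T_0}\asymp\gamma k$. It can end this phase sooner by making $k$ pulls, but that also costs about $\gamma k$. After closing, the comparator is optimal, so nothing can be won back.

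It remains to make $k$ large. Under bandit feedback, one relocation of the winner survives $\Theta(SA)$ pulls and uses a constant amount of path length. Under full information, we hide the winner in the kernel. The outcome losses correlate with its transition row, yet they are exactly uniform given the learner's data. This can be repeated $\Theta(S)$ times, each time for $\Theta(SA/\gamma^2)$ pulls.

For the bandit upper bound, a near tie in the planner's model must be an error. If the model is optimistic, playing the tied actions exposes the error. Otherwise some remembered loss is too high, and step 5 corrects $\Theta(\Delta/(SA))$ of the excess. The total excess is at most $V_1$, so there are $O(SAV_1/\Delta)$ such ties, each costing $O(\Delta)$. FTRL guards against unseen improvements of the comparator when no tie is visible.

## 6 Conclusion

The learner-dependent values in the transition term of Li et al. (2026b) are essential to their bandit $\sqrt{V_1}$ bound. Passing to gaps or to optimal values forces linear dependence on $V_1$ and makes the coefficient $S^2A$ necessary.

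Our results do not show that $S^2A$ is necessary for their original $Q_{\rm trans}$ or for i.i.d. losses. Theorems 4.1 and 4.2 use adaptive losses, and the oblivious case remains open. We also leave open adaptation to an unknown $\Delta$ and the optimal coefficient of $\sqrt{V_1/\Delta}$ under full information.

## A Additional related work

**Data-dependent bounds.** Wei and Luo (2018) obtained bandit path-length bounds using the log-barrier. Bubeck et al. (2019) used an adaptive adversary to show that $\sqrt{AV_1}$ is necessary. Variances of optimal values appear in Zanette and Brunskill (2019), and $Q_{\rm trans}^\star$ extends the total variance of Zhou et al. (2023) to changing losses.

**Best-of-both-worlds algorithms.** The gap-dependent guarantees of Jin et al. (2021), Dann et al. (2023), and Li et al. (2026b) refer to one optimal policy. When the optimum moves, bandit dynamic regret can be $\Omega(\sqrt T)$ with boundedly many changes (Garivier and Moulines, 2011). Theorem 4.4 therefore cannot be obtained by tracking the optimum.

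**Lower bounds with coefficient $S^2A$.** The closest results are the reward-free lower bound of Jin et al. (2020) and the lower bound of Wu et al. (2021) for adversarial preferences. The latter lets the comparator change in every episode. We borrow their near-uniform transition rows and the idea of choosing the loss after data have been collected. Our comparator is fixed, and our losses have gaps and bounded path length. The change-of-measure step follows Auer et al. (2002).

**Algorithmic components.** Step 5 of Algorithm 1 resembles the recency bonus of Sutton (1990), with near ties in place of elapsed time. Charging estimation errors only after a stopping time follows Dann et al. (2021).

## B Proofs of the lower bounds

### B.1 From a lottery to static regret

**Lemma B.1.** *Every loss in Section 3.1 is $\Delta$-separated. The transition variance of $V_t^\star$ is zero, except possibly at the arms before closing.*

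*Proof.* After closing, $V_t^\star\equiv0$ and all gaps equal 1. Before closing, all optimal values are at most $3/4$, so every unlisted action has gap at least $1/4$.

Consider a node whose subtree does not contain the winner. By (2) and induction from the leaves, its value is within $\Delta/2$ of $1/2$, and the surcharge $2\Delta$ makes action 1 optimal with gap at least $\Delta$.

At a node whose subtree contains the winner, the action toward the winner has value at most
$$\tfrac12-4\gamma+2(d+1)\Delta\le\tfrac12-3\gamma.$$
Every other action has value at least $\frac12-\frac\Delta2$, so the gap exceeds $\Delta$.

It follows that entering is optimal at both $y_0$ and $y_1$, with gap at least $\gamma$, and that $V_t^\star(y_0)=V_t^\star(y_1)$. Hence the coins have zero variance, and action 3 is optimal at $s_0$ with gap $\Delta$. Only coins and arms can have random transitions. ∎

**Lemma B.2.** *If the lottery is $k$-elusive and $T\ge400k^2$, then for every learner there are $\omega$ and a realization of the lottery's randomness with $\mathrm{Reg}_T(\pi^\omega)\ge\gamma k/4$.*

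*Proof.* Episodes after closing contribute nonnegative regret. Before closing, let $M$ count the pulls, $M_{\rm hit}$ the hits, and $R_\omega$ the episodes whose first action is not $\omega$.

If the learner always stopped, each first action other than $\omega$ would cost at least $\gamma\kappa$ more than $\pi^\omega$ in expectation. This is exact for the other coin. For the remaining actions, the excess is at least $\gamma/4-\Delta\ge\gamma/8$.

From $y_i$ onward, an episode without a pull costs at least as much as stopping. Stopping costs at most $\frac12-\frac32\gamma$. By (2), a pull therefore adds at least $\gamma-8\gamma\mathbf 1[\text{hit}]$ in conditional expectation. Averaging over the lottery,
$$\mathrm{Reg}_T(\pi^\omega)\ge\gamma\,\mathbb E_\omega[M+\kappa R_\omega-8M_{\rm hit}].$$

For fixed $\omega$, the learner and the coin tosses form a strategy against the lottery. If it makes fewer than $k$ pulls, extend it arbitrarily, which can only add hits and failures. Thus $\mathbb E_\omega M_{\rm hit}\le k/64$. Put $Z_\omega=\max\{\mathbf 1[M=k],R_\omega/T_0\}\in[0,1]$. Since $\kappa T_0=k$,
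$$\mathrm{Reg}_T(\pi^\omega)\ge\gamma k\,(\mathbb E_\omega Z_\omega-\tfrac18).$$

Unless the lottery fails, either $M=k$ or the environment stays open for $T_0$ episodes. In both cases $Z_1+Z_2\ge1$. Up to closing, the laws of the run under $\omega=1,2$ differ only in at most $T_0$ coin tosses, each with relative entropy at most $11\kappa^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{11/800}<1/8$. Hence
$$\mathbb E_1Z_1+\mathbb E_2Z_2\ge\mathbb E_1[Z_1+Z_2]-\tfrac18\ge\tfrac34.$$
Some $\omega$ therefore has average regret at least $\gamma k/4$. Fix a realization of the lottery's random seed that attains this average. ∎

### B.2 Proof of Theorem 4.1

Take $\gamma=1/64$. Send all arms to one outcome state, and give action 1 zero loss at every outcome state. Divide the pulls into $\lfloor V\rfloor$ blocks of length $n=\lfloor K/64\rfloor$, so that $k=\lfloor V\rfloor n\asymp SAV$. For each block, draw an independent uniform winner. Its fee is $\frac12-4\gamma$, and all other fees are $\frac12$. This lottery never fails.

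Condition on the earlier blocks and the strategy's random seed. Until its first hit in the current block, the strategy follows a fixed list of at most $n$ arms. The block contains a hit with probability at most $n/K\le1/64$, so the lottery is $k$-elusive.

Each relocation uses path length at most $8\gamma=1/8$, and closing uses at most $SA$. The total is at most $V$. The kernel depends only on $\omega$. Since the arms are deterministic, Lemma B.1 gives $Q_{\rm trans}^\star=0$. Finally, $20k\le SAV$, so Lemma B.2 applies. ∎

### B.3 Proof of Theorem 4.2

Set
$$\gamma=2H\Delta,\qquad\varepsilon=32\gamma\le\tfrac12,\qquad n=\lfloor K/(2^{17}\varepsilon^2)\rfloor,\qquad k=Nn.$$
For large $C$, we have $K\ge2^{15}$ and hence $n\ge1$. There are $N$ blocks of $n$ pulls, and all fees are zero.

**Kernel and losses.** Label the outcomes by $(j,\sigma)\in[N]\times\{\pm1\}$. Draw independent uniform signs $\theta_{ij}$, and let arm $i$ lead to $(j,\sigma)$ with probability $(1+\varepsilon\sigma\theta_{ij})/(2N)$. Each block uses a vector $v\in\{\pm1\}^N$ and gives action 1 at $(j,\sigma)$ the loss $\frac12-\frac14\sigma v_j$. Then
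$$\mu_i=\tfrac12-8\gamma\langle\theta_i,v\rangle/N.$$
Thus (2) holds whenever
$$\langle\theta_I,v\rangle\ge N/2,\qquad|\langle\theta_i,v\rangle|\le N/(32H)\quad(i\ne I).\tag{4}$$

**Choice of $I$ and $v$.** Start with $\beta_{ij}=0$. When an arm $i$ that has never been chosen as winner produces $(j,\sigma)$, update
$$\beta_{ij}\leftarrow\frac{\beta_{ij}+\varepsilon\sigma}{1+\varepsilon\sigma\beta_{ij}}.$$
Call an arm *fresh* if it has never been a winner and $\sum_j\beta_{ij}^2\le N/16$.

At the start of a block, fail if fewer than $K/2$ arms are fresh. Otherwise draw $I$ uniformly from the fresh arms. Obtain $v$ from $\theta_I$ by independently flipping each coordinate with $\theta_{Ij}\beta_{Ij}>0$ with probability $|\beta_{Ij}|/(1+|\beta_{Ij}|)$. Fail if (4) is violated.

We analyze the process that ignores this last test and continues. The actual lottery is a stopped copy of it. It therefore suffices to bound, in the continued process, the hits and the probability that either test is ever violated. We may take the strategy to be deterministic.

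**Posterior law.** Let $\mathcal G$ consist of the pulls, outcomes, winners, and vectors of all earlier blocks. Its likelihood is a product of functions of single rows of $\theta$. For a row that has never been a winner, the only factors are the terms $1+\varepsilon\sigma\theta_{ij}$ from its outcomes. Given $\mathcal G$, the rows are therefore independent, and each such row has independent entries with means $\beta_{ij}$. The same holds within a block if we also condition on its winner, its vector, and its outcomes so far.

Given $\mathcal G$ and $I$, the likelier value of $\theta_{Ij}$ appears in $v$ with probability
$$\frac{1+|\beta_{Ij}|}{2}\cdot\frac1{1+|\beta_{Ij}|}=\frac12.$$
So $v$ is uniform and independent of the other rows. In particular, given $\mathcal G$ and $v$, the winner is still uniform on the fresh arms.

**Failure probability.** We have $\mathbb E[\theta_{Ij}v_j\mid\mathcal G,I]=1-|\beta_{Ij}|$, and freshness gives $\sum_j|\beta_{Ij}|\le N/4$. By Hoeffding's inequality, (4) is violated in some block with probability at most
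$$N\big(e^{-N/32}+2Ke^{-N/(2^{11}H^2)}\big)\le\tfrac1{16},$$
where we used $S\ge C\log^3(SA)$.

In the filtration that reveals each winner and its vector when they are drawn, every $\beta_{ij}$ is a martingale. An update from the value $\beta$ has conditional variance
$$\frac{\varepsilon^2(1-\beta^2)^2}{1-\varepsilon^2\beta^2}\le\varepsilon^2.$$
Hence $\sum_{i,j}\beta_{ij}^2$ is a submartingale with final mean at most $\varepsilon^2k$. There are at most $N\le K/4$ former winners, so a shortage of fresh arms makes this sum at least $KN/64$. By Doob's inequality, this has probability at most $64\varepsilon^2n/K\le2^{-11}$. The total failure probability is below $1/8$.

**Hits.** Fix $\mathcal G$ and $v$, and let $K'\ge K/2$ be the number of fresh arms. Let $\mathbb Q_i$ be the law of the block given $I=i$. Let $\mathbb Q_0$ be its law when the same $v$ is shown but $\theta$ is drawn from its posterior given $\mathcal G$ alone. The rows are independent under both laws, and only the law of row $i$ differs.

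Consequently, only pulls of arm $i$ contribute to the relative entropy. In such a pull, $j$ is uniform and the conditional mean of $\sigma$ lies in $[-\varepsilon,\varepsilon]$ under both laws. The contribution is at most $4\varepsilon^2/(1-\varepsilon^2)\le6\varepsilon^2$.

Let $n_i$ count the pulls of arm $i$ in the block. The chain rule and Pinsker's inequality give
$$\mathbb E_{\mathbb Q_i}n_i\le\mathbb E_{\mathbb Q_0}n_i+n\sqrt{3\varepsilon^2\,\mathbb E_{\mathbb Q_0}n_i}.$$
Averaging over the fresh arms, the expected number of hits in the block is at most
$$n\Big(\frac1{K'}+\sqrt{\frac{3\varepsilon^2n}{K'}}\Big)\le\frac n{64}.$$
The lottery is therefore $k$-elusive.

**Conclusion.** Each change of $v$ uses path length at most $N$, so the total is at most $N^2+SA\le S(S+A)$. At most $k$ pulls occur before closing, so Lemma B.1 gives $Q_{\rm trans}^\star\le k\le Q$ for every seed. Since $20k\le S^2A/\Delta^2$, Lemma B.2 gives regret at least $\gamma k/4\asymp NK/\gamma\asymp S^2A/(H\Delta)$. ∎

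### B.4 Proof of Proposition 4.3

Keep only $s_0,y_0,y_1$ and the two coins, now with $T_0=\lfloor V/(8\Delta)\rfloor$ and $\kappa=1/(20\sqrt{T_0})\le\Delta$. Action 1 at $y_i$ costs $i/2$. In each of the first $T_0$ episodes, an independent uniformly chosen coin costs $2\Delta$ and the other costs zero. All remaining actions cost 1, and those at $s_0$ lead to $y_1$. After episode $T_0$, close as before.

The gaps are at least $\Delta$, since the coins differ in value by at least $2\Delta-\kappa$. The path length is at most $4\Delta T_0+3A\le V$. The surcharge is independent of the learner's current action, so the average regret against $\pi^\omega$ is at least $\kappa\,\mathbb E_\omega R_\omega$. The total variation bound in Lemma B.2 gives $\mathbb E_1R_1+\mathbb E_2R_2\ge7T_0/8$. Some realization therefore has regret at least $7\kappa T_0/16\gtrsim\sqrt{V/\Delta}$. ∎

## C Proofs of the upper bounds

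### C.1 Auxiliary facts

With probability at least $1-3T^{-6}$, the following hold in all episodes:

- $|(\hat P_t-P)F|\le b_t$ for every $[0,H]$-valued function $F$.
- $|\log(\bar P/P)|\le1/(16H)$ on every active edge.

The first follows from the bound $\Pr(\|\hat p-p\|_1\ge x)\le2^we^{-nx^2/2}$ for $n$ samples on $w$ points. For the second, Bernstein's inequality places an edge count within $\sqrt{2nP\iota}+\iota$ of $nP$, except with probability $2e^{-\iota}$. When the count equals $n_0$, this is the required relative accuracy for large $C_0$. We take union bounds over pairs, edges, and $n\le T$.

Unless stated otherwise, sums over $t$ stop before the first episode at whose start one of these properties fails. Inclusion of episode $t$ is determined by the past, and the omitted episodes contribute $O(1)$ expected regret.

Put $u_t=P\tilde V_t-[\hat P_t\tilde V_t-b_t]_+\in[0,2b_t]$. Telescoping (3) gives, for every policy and state,
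$$V^\pi(s;\ell)-\tilde V_t(s)=V^\pi(s;D_t+u_t+\ell-m_t).\tag{5}$$
In particular, $\tilde V_t(s)\le V^\pi(s;m_t)$.

Define $W_t(\pi)=\mathbb E^\pi[(\sum_h2b_t(s_h,a_h))^2]$, where $\mathbb E^\pi$ averages over one trajectory of $\pi$. By Cauchy–Schwarz, the square is at most $4H^2S\iota\sum_h1/n_t(s_h,a_h)$. Summing over the realized visits gives
$$\mathbb E\sum_tW_t(\pi_t)\lesssim H^2S^2A\log^2T=U\Delta.\tag{6}$$

### C.2 Bandit feedback (Theorem 4.4)

Write $e_t^+=[\ell_t-m_t]_+$ and $e_t^-=[m_t-\ell_t]_+$. Let $\chi_t$ be the expected number of contested states on a trajectory of $p_t$, and put $X=\mathbb E\sum_t\chi_t$. The choice in step 3 is independent of $\ell_t$. Thus $c_t$ has conditional mean $\chi_t/2$, and (6) bounds $\mathbb E\sum_t(W_t(p_t)+W_t(\nu_t))$ by $O(U\Delta)$.

**Lemma C.1.** *We have $\mathbb E\sum_t\langle q^{p_t}+q^{\nu_t},e_t^-\rangle\le2V_1$ and*
$$\delta X+\mathbb E\sum_t\langle q^{p_t}+q^{\nu_t},e_t^+\rangle\lesssim SAV_1+U.$$

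*Proof.* The potential $\|e_t^-\|_1$ starts at zero. It increases only when the loss changes, and then by at most $\|\ell_{t+1}-\ell_t\|_1$. Step 5 removes its visited coordinates, which proves the first claim.

Call episode $t$ *stale* if $\|e_t^-\|_1>\delta$. Step 5 lowers the potential by at least $\min\{\|e_t^-\|_1,\delta c_t/(2SA)\}$. In a stale episode the minimum is the second entry, since $c_t\le H\le S$. Hence
$$\delta\,\mathbb E\sum_{t\ \rm stale}\chi_t\le4SAV_1.\tag{7}$$

The potential $\|e_t^+\|_1$ starts at no more than $SA$. Step 5 removes its visited coordinates and adds at most $\delta c_t/2$ elsewhere. Therefore
$$\mathbb E\sum_t\langle q^{p_t}+q^{\nu_t},e_t^+\rangle\le2SA+2V_1+\delta X/2.\tag{8}$$

Now suppose that $t$ is not stale. Applying (5) to an optimal policy for $\ell_t$ gives $\tilde V_t\le V_t^\star+\delta$. Let $E$ be the event that a trajectory of $p_t$ meets a contested state, and let $s$ be the first such state. Then $\Pr(E)\le\chi_t$.

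By separation, at each contested state $p_t$ takes an action of true gap at least $\Delta$ with probability at least $1/2$. The difference $V^{p_t}-V_t^\star$ is the expected sum of the remaining true gaps. Thus
$$\begin{aligned}
4\delta\chi_t&\le\mathbb E^{p_t}\big[\mathbf 1_E\,(V^{p_t}(s;\ell_t)-V_t^\star(s))\big]\\
&\le\delta\chi_t+\langle q^{p_t},D_t+e_t^+\rangle+\mathbb E^{p_t}\Big[\mathbf 1_E\sum_h2b_t(s_h,a_h)\Big]\\
&\le3\delta\chi_t+\langle q^{p_t},e_t^+\rangle+W_t(p_t)/(4\delta).
\end{aligned}$$
The second line uses (5). The third uses $\langle q^{p_t},D_t\rangle\le\delta\chi_t$ and $x\le\delta+x^2/(4\delta)$. Summing and applying (6)–(8) gives
$$\delta X\le4SAV_1+2SA+2V_1+\delta X/2+O(U).$$
Rearrange and substitute into (8). ∎

This is the only use of separation in the proof. For an episode that is not separated, one can use $\delta\chi_t\le H\Delta$ instead.

**Lemma C.2.** *For every policy $\pi$,*
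$$\begin{aligned}
\langle q^\pi-q^{p_t},u_t\rangle&\le\tfrac18\big(\delta\chi_t+\langle q^\pi,D_t\rangle\big)+2W_t(\pi)/\delta,\\
\langle q^{p_t}-q^\pi,u_t\rangle&\le\tfrac18\big(\delta\chi_t+\langle q^\pi,D_t\rangle\big)+2W_t(p_t)/\delta.
\end{aligned}$$

*Proof.* Couple the two trajectories until their actions first differ. At that step, either the state is contested or $\pi$ takes an action with $D_t>\delta$. The trajectories therefore differ with probability at most $\chi_t+\langle q^\pi,D_t\rangle/\delta$.

If they agree, their sums of $u_t$ cancel. Otherwise, drop the subtracted sum, which is nonnegative. Bound the other sum by $x=\sum_h2b_t(s_h,a_h)$, and use $x\le\delta/8+2x^2/\delta$. ∎

**Lemma C.3.** *For every fixed policy $\pi$,*
$$\mathbb E\sum_t\Big[\tfrac9{16}\langle q^{\nu_t},D_t\rangle-\langle q^\pi,\tfrac78D_t-e_t^-\rangle\Big]\lesssim V_1+(HS^3A^2+H^4S^2A)\log T.$$

*Proof.* Consider a period with a fixed set of active edges. Let $q^0$ minimize the log-barrier on $\Omega$, and use the comparator $x=(1-1/T)\bar q^\pi+q^0/T$. Its barrier value exceeds that of $q^0$ by at most $SA\log T$.

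The standard FTRL inequality bounds the regret by this penalty divided by $\eta$, plus one stability term per episode. For the log-barrier, maximizing over the positive orthant bounds that term by
$$\frac1\eta\sum_z\big[\eta f_t(z)-\log(1+\eta f_t(z))\big]\le\eta\sum_zf_t(z)^2\le\frac14\sum_z|f_t(z)|,$$
because $|f_t|\le4H$. There are at most $S^2A+1$ periods. Writing $x_t$ for the comparator of the current period, we obtain on every history
$$\sum_t\Big[\sum_z\big(f_t(z)-\tfrac14|f_t(z)|\big)-\langle x_t,\hat f_t\rangle\Big]\lesssim HS^3A^2\log T.\tag{9}$$

Fix an episode. Let $q_\circ^\pi(z)$ be the true probability of reaching $z$ through active edges only. Let $\rho_t(z)$ be the probability that the edge taken from $z$ is inactive. For every policy, $\bar q^\pi$ and $q_\circ^\pi$ agree within a factor $e^{1/16}$, and
$$q_\circ^\pi\le q^\pi,\qquad\|q^\pi-q_\circ^\pi\|_1\le H\langle q_\circ^\pi,\rho_t\rangle.\tag{10}$$

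Condition on the past, on $\ell_t$, and on playing $\nu_t$. The mean of $f_t(z)$ is
$$q_\circ^{\nu_t}(z)\,\big(\tfrac34D_t-2e_t^--2H\rho_t\big)(z).$$
Since $\bar q_t=\bar q^{\nu_t}$ and $e^{1/8}\le7/6$, the mean of $\langle\bar q^\pi,\hat f_t\rangle$ is at most
$$\langle q_\circ^\pi,\tfrac78D_t-e_t^--H\rho_t\rangle\le\langle q^\pi,\tfrac78D_t-e_t^-\rangle,$$
where the last step uses (10). Replacing $\bar q^\pi$ by $x_t$ changes the mean by $O(H^2/T)$.

The mean of the inner sum in (9) is at least
$$\langle q_\circ^{\nu_t},\tfrac9{16}D_t-\tfrac52e_t^--\tfrac52H\rho_t\rangle
\ge\langle q^{\nu_t},\tfrac9{16}D_t-\tfrac52e_t^-\rangle-4H^2\langle q_\circ^{\nu_t},\rho_t\rangle.$$

Each edge is traversed at most $n_0$ times while inactive, so $\mathbb E\sum_t\langle q_\circ^{\nu_t},\rho_t\rangle\le2S^2An_0$. Take expectations in (9), multiply by two, and apply the first claim of Lemma C.1. ∎

*Proof of Theorem 4.4.* By (5), Lemma C.2, and $0\le\langle q^{p_t},D_t\rangle\le\delta\chi_t$,
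$$\begin{aligned}
\langle q^{p_t}-q^\pi,\ell_t\rangle&\le-\langle q^\pi,\tfrac78D_t-e_t^-\rangle+\tfrac98\delta\chi_t+\langle q^{p_t},e_t^+\rangle+2W_t(p_t)/\delta,\\
\langle q^{\nu_t}-q^{p_t},\ell_t\rangle&\le\tfrac98\langle q^{\nu_t},D_t\rangle+\tfrac18\delta\chi_t+\langle q^{\nu_t},e_t^+\rangle+\langle q^{p_t},e_t^-\rangle+2W_t(\nu_t)/\delta.
\end{aligned}$$
The conditional regret of episode $t$ is the first left-hand side plus half of the second. Sum over $t$ and take expectations. Lemma C.3 bounds the two leading terms together, and Lemma C.1 and (6) bound the rest. ∎

### C.3 Full information (Theorem 4.5)

Put $J=(H^4+HS^2)A\log^2T$. We use Lemma F.8 of Li et al. (2026b), in which $\zeta_t(s,a)\le H^2\pi_t(a\mid s)(1-\pi_t(a\mid s))$ by definition. It states that their full-information algorithm satisfies, for every adaptive loss sequence and every comparator $\pi$,
$$\begin{aligned}
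\mathrm{Reg}_T(\pi)\lesssim J&+\sum_{s,a}\sqrt{H^2\log T\;\mathbb E\sum_{t=1}^Tq^{\pi_t}(s,a)(1-\pi_t(a\mid s))}\\
&+\sum_h\sqrt{H^2|\mathcal S_h||\mathcal S_{h+1}|A\log^2T\;\mathbb E\sum_{t=1}^T\sum_{z\in\mathcal S_h\times[A]}[q^{\pi_t}(z)-q^\pi(z)]_+}.
\end{aligned}\tag{11}$$
Fix a deterministic $\pi$, and let $G=\mathbb E\sum_{t=1}^T(V^\pi(s_0;\ell_t)-V_t^\star(s_0))\ge0$.

**Episodes of the base algorithm.** First suppose that it runs alone. Let $d_t(\pi')$ be the expected number of actions taken by $\pi'$ that are suboptimal for $\ell_t$. Separation gives
$$\Delta\,d_t(\pi')\le V^{\pi'}(s_0;\ell_t)-V_t^\star(s_0).$$
We have $\sum_{s,a}q^{\pi_t}(s,a)(1-\pi_t(a\mid s))\le2d_t(\pi_t)$. Coupling both policies with the optimal one bounds each layer sum in (11) by $d_t(\pi_t)+d_t(\pi)$. Cauchy–Schwarz now gives $\mathrm{Reg}_T(\pi)\lesssim J+\sqrt{U(\mathrm{Reg}_T(\pi)+2G)}$, and hence
$$\mathrm{Reg}_T(\pi)\lesssim J+U+\sqrt{UG}.\tag{12}$$

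Inside Algorithm 2, regard the random schedule and the planner's episodes as part of the base algorithm's adaptive environment. Pad its run to length $T$ with the separated loss $\mathbf 1[a\ne\pi(s)]$. Padding adds nonnegative regret and nothing to $G$, and omitting episodes can only lower $G$. Conditioning on the extra randomness and using Jensen's inequality, we see that (12) bounds the regret on the base algorithm's episodes.

**Episodes of the planner.** For $t\ge2$, let $r_t=V^{g_t}(s_0;\ell_{t-1})-V_{t-1}^\star(s_0)$. Let $E$ be the event that $g_t$ takes an action that is suboptimal for $\ell_{t-1}$, and let $s$ be the first state where it does. Then $\Pr(E)\le r_t/\Delta$. Since $\tilde V_t\le V_{t-1}^\star$, equation (5) gives
$$r_t=\mathbb E^{g_t}\big[\mathbf 1_E(V^{g_t}(s;\ell_{t-1})-V_{t-1}^\star(s))\big]
\le\mathbb E^{g_t}\Big[\mathbf 1_E\sum_h2b_t(s_h,a_h)\Big]\le\sqrt{r_tW_t(g_t)/\Delta}.$$
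Hence $r_t\le W_t(g_t)/\Delta$. The suboptimality of $g_t$ for $\ell_t$ is at most $r_t+\|\ell_t-\ell_{t-1}\|_1$. The planner is chosen independently of $\ell_t$, so by (6) its episodes contribute regret at most $O(U)+\lambda V-\lambda G$.

**Conclusion.** Adding the two contributions and maximizing over $G\ge0$ gives
$$\mathrm{Reg}_T(\pi)\le O\big(J+U+\sqrt{UG}\big)+\lambda V-\lambda G\lesssim J+U/\lambda+\lambda V.$$
The choice $\lambda=\min\{1,\sqrt{U/V}\}$ completes the proof. ∎
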